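# Sparse Linear Ensemble Systems and Exact Realization by Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which linear systems are reproduced exactly, from rest, by the state average of a linear ensemble with a given sparsity pattern. The coefficients are bounded and continuous in the parameter, whose distribution is absolutely continuous on an open subset of its support. When the state graph is strongly connected and has a cycle, we characterize the realizable finite-dimensional systems that have no pole at the origin. The conditions involve only walk lengths and two greatest common divisors attached to the cycles. For arbitrary patterns, we give a necessary and sufficient condition under which every exponentially bounded sequence of Markov parameters that respects the walk lengths is realizable.

## 1 Introduction

This paper concerns the realization problem for averages of sparse linear ensembles. A continuum of linear systems with one sparsity pattern is driven from rest by common inputs, and the average of the states is observed. We ask which linear systems can be reproduced in this way, for all inputs and all times.

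One reason to study the average is that steering every member of an ensemble is often impossible. For instance, real-analytic linear ensembles with two or more parameters are never $L^2$-controllable [1]. Zuazua [2] showed that the average can be steered exactly when the averaged Markov parameters $C_k=\int A^{k-1}B\,d\mu$ jointly have full row rank. In the spirit of Lin [3], Gharesifard and Chen [4] asked which patterns permit this. Chen and Gharesifard [5] answered the question for one input, in terms of the part of the graph that is not downstream of a cycle. Neshaei Moghaddam, Chen and Gharesifard [6] settled the multi-input case. They also proved the result closest to ours: on an acyclic pattern, where only finitely many $C_k$ are nonzero, these matrices can be assigned freely apart from forced zeros.

The rank is one feature of the sequence $(C_k)$, whereas the sequence itself is the input–output map of the average. Making the average a prescribed filter, or a chain of integrators, means assigning infinitely many terms at once. For a single system with a given pattern, realization leads to systems of polynomial equations [7]. For ensembles, two special cases are classical. One state with a self-loop gives superpositions of real exponentials, as in diffusive representations [8]. Unconstrained $2\times2$ blocks give all strictly proper rational functions, by Cauchy's formula. In a general pattern, each eigenvalue comes with others that cannot be placed independently.

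We prove two theorems, for bounded continuous coefficients and a parameter distribution that is absolutely continuous on an open subset of its support. For a strong component, consider the possible sizes of a nonempty union of disjoint cycles. Let $d$ be their greatest common divisor, and $\delta$ that of their differences.

- Suppose that the state graph is strongly connected and has a cycle. Theorem 1 treats finite-dimensional systems of any order with no pole at the origin, and so covers all asymptotically stable ones. Such a system is realizable if and only if its Markov parameters respect the walk lengths, every pole $z$ with $z^\delta$ real has $z^d$ real, and, when $\delta=0$, its poles are simple.
- For an arbitrary pattern, Theorem 2 determines when walk lengths and exponential growth are the only constraints on $(C_k)$. In the strongly connected case, the condition is $\delta=d$.

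The rank criteria of [5, 6] follow from the first and easiest step of the proof (Remark 1).

Section 2 formulates the problem and states the results. Section 3 contains the proofs, and Section 4 concludes.

**Notations.**

*Graphs.* Digraphs are finite and may have self-loops. The length of a walk $\tau$ is $\ell(\tau)$. A *path* repeats no node, and a *cycle* repeats only its first node, at the end. Cycles are *disjoint* if they share no node. A strong component is *nontrivial* if it contains a cycle. Given edge weights $w$, we write $w^\tau$ for the product of the weights along $\tau$.

*Miscellanies.* The indicator of a set or condition $X$ is $\mathbf 1_X$. We put $\theta:=\lambda\,d/d\lambda$, so that $q(\theta)\lambda^k=q(k)\lambda^k$ for a polynomial $q$. By convention, $\gcd\{0\}=0$.

## 2 Problem Formulation and Main Results

### 2.1 Problem formulation

Let $\Sigma$ be a manifold of positive dimension with a Borel probability measure $\mu$. As in [6], we assume throughout that $\mu$ is absolutely continuous on some nonempty open set $\mathcal O\subseteq\operatorname{supp}\mu$. Consider
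$$
\partial_t x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad x(0,\sigma)=0,
$$
where $A:\Sigma\to\mathbb R^{n\times n}$ and $B:\Sigma\to\mathbb R^{n\times m}$ are bounded and continuous. The average $\int_\Sigma x(t,\sigma)\,d\mu$ is the convolution of $u$ with $\sum_{k\ge1}C_kt^{k-1}/(k-1)!$, where
$$
C_k=\int_\Sigma A^{k-1}B\,d\mu. \tag{1}
$$
Its transfer function is $H(s)=\sum_{k\ge1}C_ks^{-k}$.

A **pattern** is a digraph $G$ with state nodes $\alpha_1,\dots,\alpha_n$ and input nodes $\beta_1,\dots,\beta_m$, in which no edge enters an input node. The pair $(A,B)$ is **compliant** with $G$ if $a_{ij}\equiv0$ unless $\alpha_j\alpha_i$ is an edge, and $b_{ij}\equiv0$ unless $\beta_j\alpha_i$ is an edge.

**Definition 1.** A sequence $(C_k)_{k\ge1}$ of real $n\times m$ matrices, or its transfer function, is **realizable** on $G$ if (1) holds for some compliant pair. It is **admissible** if $\|C_k\|=O(\rho^k)$ for some $\rho>0$, and $(C_k)_{ij}=0$ whenever $G$ has no walk of length $k$ from $\beta_j$ to $\alpha_i$.

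Realizable sequences are admissible. The growth condition holds for every linear system given by bounded operators on a Banach space.

We call a pair $(\beta_j,\alpha_i)$ a **channel**. A sequence *on* this channel is one whose entries other than the $(i,j)$th vanish. We identify it with a scalar sequence $(c_k)$.

**Definition 2.** The pattern $G$ is **universal** if every admissible sequence is realizable. A channel is universal if every admissible sequence on it is realizable.

### 2.2 Main results

For a nontrivial strong component $\Gamma$, let $S_\Gamma$ be the set of sizes of nonempty unions of disjoint cycles of $\Gamma$. This set also appears in the theory of sparse stable matrices [9]. Put
$$
d_\Gamma:=\gcd S_\Gamma,\qquad \delta_\Gamma:=\gcd\{s-s' : s,s'\in S_\Gamma\}.
$$
Then $d_\Gamma$ is the period of $\Gamma$, and it divides $\delta_\Gamma$. We drop the subscript when $\Gamma$ is understood. We call $\Gamma$ **rigid** if $\delta=0$, and **flexible** otherwise.

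If $\Gamma$ has disjoint cycles of lengths $\ell$ and $\ell'$, then $\ell,\ell',\ell+\ell'\in S_\Gamma$, which forces $\delta=d$. Hence $\delta\ne d$ implies that any two cycles meet.

**Definition 3.** A number $z\in\mathbb C\setminus\{0\}$ is **forbidden** for $\Gamma$ if $z^\delta\in\mathbb R$ and $z^d\notin\mathbb R$. The nonzero numbers that are not forbidden form the set $\Omega_\Gamma$.

Nothing is forbidden if $\delta=d$, and finitely many rays are forbidden if $\delta>d$. If $\delta=0$, then $\Omega_\Gamma$ consists of $2d$ rays.

**Theorem 1.** *Suppose that the state nodes of $G$ form one nontrivial strong component. Let $H$ be a real, strictly proper, rational $n\times m$ matrix with no pole at $0$. Then $H$ is realizable on $G$ if and only if*

1. *$H$ is admissible;*
2. *no pole of $H$ is forbidden;*
3. *in case $\delta=0$, all poles of all entries of $H$ are simple.*

Now let $G$ be arbitrary, and fix a channel $(\beta,\alpha)$. The *components of the channel* are the nontrivial strong components met by walks from $\beta$ to $\alpha$. For each of them, set
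$$
W_\Gamma:=\{\ell(\tau):\tau\text{ is a walk from }\beta\text{ to }\alpha\text{ meeting }\Gamma\}+d_\Gamma\mathbb Z .
$$
Let $W:=\bigcup_\Gamma W_\Gamma$. Let $N$ be the least common multiple of the nonzero numbers among the $2d_\Gamma$ and $2\delta_\Gamma$, with $N=1$ if the channel has no component.

**Definition 4.** An **obstruction** for the channel is a nonzero $N$-periodic function $\psi:\mathbb Z\to\mathbb R$ that vanishes outside $W$ and satisfies
$$
\sum_{t=0}^{\delta_\Gamma/d_\Gamma-1}\psi(k+2d_\Gamma t)=0
\quad\text{for all flexible }\Gamma\text{ and all }k\in W_\Gamma. \tag{2}
$$

This is a finite system of linear equations. The roots of $\sum_t\zeta^{2dt}=(\zeta^{2\delta}-1)/(\zeta^{2d}-1)$ are the forbidden numbers of modulus one. So (2) is equivalent to the following statement:

(2′) For every flexible $\Gamma$ and every $a\in W_\Gamma$, the sequence $\psi\mathbf 1_{a+d_\Gamma\mathbb Z}$ is a linear combination of the sequences $\zeta^k$ with $|\zeta|=1$ and $\zeta$ forbidden for $\Gamma$.

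**Theorem 2.** *For any channel of any pattern, the following are equivalent:*

1. *the channel is universal;*
2. *every admissible sequence on the channel with a rational transfer function is realizable;*
3. *the channel has no obstruction.*

*A pattern is universal if and only if all its channels are. In that case, for each $\rho>0$, one function $A$ serves for all admissible sequences with $\|C_k\|=O(\rho^k)$, and only $B$ depends on the sequence.*

**Corollary 3.**

1. *If the state nodes form one nontrivial strong component and some input node has an out-neighbor, then $G$ is universal if and only if $\delta=d$.*
2. *If a channel has at least one component, and all its components have period one, then it is universal if and only if $\gcd_\Gamma\delta_\Gamma=1$.*

*Proof.* If all components are rigid, then $\mathbf 1_W$ is an obstruction. Otherwise apply (2′). In item 1, a forbidden $\zeta$ exists exactly when $\delta>d$. In item 2, each $W_\Gamma$ is $\mathbb Z$, and the flexible components have a common forbidden $\zeta$ exactly when the gcd exceeds one. ∎

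**Example.** Let the state graph consist of a cycle of length $\ell\ge2$ and a self-loop at one of its nodes. Apply the input at that node and observe its average.

- For $\ell=2$, every strictly proper rational function is realizable.
- For $\ell=3$, every such function without poles on the imaginary axis is realizable, but $1/(s^2+1)$ is not.
- For $\ell=4$, the function $1/(s^2+1)$ is realizable, but $1/(s^2+s+1)$ is not.

A channel whose components are the graphs for $\ell=3$ and $\ell=4$ is universal, although neither graph is universal alone.

For another example, let the state graph be strongly connected, with $n\ge2$ and a self-loop at every node. Then a strictly proper rational matrix is realizable if and only if its $(i,j)$th entry has relative degree at least the distance from $\beta_j$ to $\alpha_i$, for all $i$ and $j$.

## 3 Analyses and Proofs

*Sketch of proof.* In Subsection 3.1, we separate the channels and turn realization into an inequality: a polynomial $f$ must be estimated from one entry of $f$ evaluated at weighted adjacency matrices of $G$. Subsection 3.2 relates the eigenvalues of these matrices to the cycles, and Subsection 3.3 deduces necessity by analytic continuation.

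The main step is Subsection 3.4. There we build a differential operator in the edge weights that removes the contributions of all eigenvalues except one and its rotations by the period. The idea is akin to Abel's method for functional equations in web geometry [10]. It yields an estimate for $q(\theta)f$ away from the forbidden rays, where $q$ is a fixed polynomial. Subsection 3.5 patches these estimates around a circle to prove Theorem 2. When forbidden rays cut every circle, a finite-dimensional ambiguity remains. Subsection 3.6 resolves it by counting Eulerian walks, which proves Theorem 1.

### 3.1 Reduction to one channel

Fix a channel $(\beta,\alpha)$, and delete the nodes that lie on no walk from $\beta$ to $\alpha$. Attach a variable $w_e$ to each remaining edge, and let $A(w)$ be the resulting state matrix. Define
$$
P_k(w):=\sum_\tau w^\tau ,
$$
where $\tau$ runs over the walks of length $k$ from $\beta$ to $\alpha$. This polynomial is homogeneous of degree $k$. Let $L:=\{k:P_k\neq0\}$. The corresponding entry of (1) is $\int_\Sigma P_k(w(\sigma))\,d\mu$, where $w(\sigma)$ is real and bounded.

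A **probe** is a continuous map $\Psi$ from a compact box $Q$ in a Euclidean space to the space of real weights. A scalar sequence is **attainable** if it is a finite sum of sequences
$$
k\mapsto\int_QP_k(\Psi(y))\,\varphi(y)\,dy, \tag{3}
$$
with $\Psi$ a probe and $\varphi:Q\to\mathbb R$ continuous.

**Lemma 1.** *If every entry of $(C_k)$ is attainable for its channel, then $(C_k)$ is realizable, with $A$ depending only on the probes.*

*Proof.* Take one term (3) for the channel $(\beta_j,\alpha_i)$. Its probe defines compliant matrices $(A(y),B(y))$, with $B$ zero outside column $j$. For each $E=\operatorname{diag}(\varepsilon)$, $\varepsilon\in\{\pm1\}^n$, form the pair $(EAE,\,2^{-n}\varepsilon_i\varphi EB)$. Summing the Markov parameters over $\varepsilon$ cancels every row but the $i$th.

Hence $C_k$ is a finite sum of integrals $\int A_t^{k-1}B_t\,dy$ of continuous compliant pairs over boxes. After rescaling and composing with a measure-preserving space-filling curve, such as Hilbert's, we may take each box to be $[0,1]$.

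Choose disjoint open coordinate boxes $U_t\subseteq\mathcal O$. Choose continuous $\vartheta_t\ge0$, compactly supported in $U_t$, with $\int\vartheta_t\,d\mu=1$. The first coordinate has a nonatomic law under $\vartheta_t\mu$. Composing it with its distribution function gives a continuous $h_t:U_t\to[0,1]$ that carries $\vartheta_t\mu$ to Lebesgue measure. Set
$$
A:=\sum_t\tilde\vartheta_t\,(A_t\circ h_t),\qquad B:=\sum_t\vartheta_t\,(B_t\circ h_t),
$$
where $\tilde\vartheta_t$ is a continuous cutoff in $U_t$ that equals one on the support of $\vartheta_t$. ∎

**Remark 1.** The $P_k$, $k\in L$, are linearly independent, so constant probes match any finite number of terms of an admissible sequence. The largest possible rank of $[C_1,C_2,\dots]$ is therefore the size of a maximum matching in its pattern of admissible entries. If all state nodes are accessible, those downstream of a cycle have infinitely many admissible entries in their rows, and only the other rows need to be matched. This recovers the criteria of [5, 6].

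Next we use the classical duality for moment problems. A **test polynomial** is a real polynomial $f(\lambda)=\sum_{k\in L}f_k\lambda^k$. Put
$$
F_f:=\sum_kf_kP_k,\qquad |f|_\Psi:=\sup_\varphi\Big|\int_QF_f(\Psi(y))\varphi(y)\,dy\Big|,
$$
where $\varphi$ runs over the real functions with supremum norm and Lipschitz constant at most one.

A quantity depending on $f$ is **dominated** if its modulus is at most $K\sum_t|f|_{\Psi_t}$, for a constant $K$ and finitely many probes that do not depend on $f$. Replacing $f(\lambda)$ by $f(r\lambda)$, $r>0$, amounts to replacing $\Psi$ by $r\Psi$. So domination is preserved by dilations.

**Lemma 2.** *Let $c$ be a real sequence supported on $L$. If $\sum_kc_kf_k$ is dominated, then $c$ is attainable with the same probes.*

*Proof.* Consider the sums of sequences (3) formed with these probes and with functions $\varphi_t$ whose norms and Lipschitz constants are at most $K$. They form a symmetric convex subset of $\mathbb R^L$, which is compact in the product topology by the Arzelà–Ascoli theorem. The continuous linear functionals on $\mathbb R^L$ are given by test polynomials. By hypothesis, none of them separates $c$ from this set. ∎

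### 3.2 Cycles and eigenvalues

For a component $\Gamma$, let $A_\Gamma(w)$ be its diagonal block and $D_\Gamma(w):=\det(I-A_\Gamma(w))$. The monomials of $D_\Gamma$ correspond to the unions of disjoint cycles, and its constant term is one. The first part of the next lemma is standard in structural control.

**Lemma 3.** *The polynomial $D_\Gamma$ is irreducible over $\mathbb C$. If $z$ is forbidden for $\Gamma$, then $D_\Gamma(zw)\ne0$ for all real $w$.*

*Proof.* Since $D_\Gamma$ is affine in each variable, a factorization splits the edges into two classes. The monomials of $D_\Gamma$ are then all the products of a monomial from each factor. Edges with a common tail never share a monomial, so they lie in one class. The monomial of a cycle has no proper nonconstant divisor among those of $D_\Gamma$, so the edges of a cycle lie in one class. By strong connectivity, all edges lie in one class.

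If $z$ is forbidden, take $s\in S_\Gamma$. Since $d=\gcd(s,\delta)$, the number $z^s$ is not real. All elements of $S_\Gamma$ lie in $s+\delta\mathbb Z$, so $D_\Gamma(zw)\in1+z^s\mathbb R$. This line misses $0$. ∎

The forbidden set is invariant under $z\mapsto1/z$. Hence, for real $w$, the nonzero eigenvalues of $A_\Gamma(w)$ lie in $\Omega_\Gamma$.

Let $Z$ be a cycle of $\Gamma$. An **excursion** from $Z$ is a walk that leaves a node $v\in Z$ by an edge not in $Z$ and ends at its first return to $Z$. We *close* it by following $Z$ from its endpoint to $v$. If the result is a cycle, we say that this cycle arises from $Z$ by an **ear move**.

**Lemma 4.** *Any cycle of $\Gamma$ can be reached from any other by ear moves.*

*Proof.* Every edge of $\Gamma$ lies on a cycle, so it suffices to treat distinct cycles $Z,Z'$ that meet. They leave some common node $v$ by different edges. Follow $Z'$ from $v$ until it returns to $Z$, and close this excursion to a cycle $Z''$. Then $Z''$ meets $Z'$. The union $Z''\cup Z'$ is contained in $Z\cup Z'$ and omits the edge of $Z$ leaving $v$. Induction on the number of edges in the union completes the proof. ∎

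Let $e_1,e_2$ be distinct edges of $\Gamma$ with a common tail. Denote their weights by $w_1,w_2$, and all other weights by $w'$. Then
$$
D_\Gamma(w/\lambda)=\phi_0-w_1\phi_1-w_2\phi_2, \tag{4}
$$
where the $\phi_i$ are real polynomials in $\lambda^{-d}$ and $w'$.

**Lemma 5.** *If $\lambda^\delta\notin\mathbb R$, one can choose $e_1,e_2$ and real $w'$ so that $\operatorname{Im}(\phi_1\bar\phi_2)\ne0$ at $(\lambda,w')$.*

*Proof.* Suppose not, and put $\zeta:=\bar\lambda/\lambda$. For any two edges $e_1,e_2$ leaving a node $v$, let $g_i(w)$ be the generating series of the walks that start with $e_i$ and end at their first return to $v$. By the Schur complement formula, $w_i\phi_i$ is the value of $\det(I-A_{\Gamma-v})\,g_i$ at $w/\lambda$. Our assumption therefore gives the identity
$$
g_1(\zeta w)\,g_2(w)=g_1(w)\,g_2(\zeta w).
$$

Let $Z$ be a cycle containing $e_1$. Set to zero the weights of all edges leaving nodes of $Z$, except $e_2$ and the edges of $Z$. Then $g_1=w^Z$, so $g_2(\zeta w)=\zeta^{\ell(Z)}g_2(w)$. The coefficients of $g_2$ count walks. Thus every closed excursion $\tau$ from any cycle $Z$ satisfies $\zeta^{\ell(\tau)}=\zeta^{\ell(Z)}$.

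By Lemma 4, $\zeta^{\ell(Z)}$ has the same value for all cycles. If some cycle $Z'$ is disjoint from $Z$, take an excursion from $Z$ that meets $Z'$ and insert $Z'$ into it. This shows that the common value is one. In either case $\zeta^s$ is constant on $S_\Gamma$. Hence $\zeta^\delta=1$, which means that $\lambda^\delta$ is real. ∎

We now regard the weights as indeterminates. Let $\mathbb K$ be a splitting field of $\det(sI-A(w))$ over $\mathbb C(w)$. The derivations $\partial_e=\partial/\partial w_e$ extend to $\mathbb K$, and their common kernel is $\mathbb C$.

The nonzero eigenvalues of $A(w)$ are the roots of the polynomials
$$
\chi_\Gamma(s):=s^{\deg D_\Gamma}D_\Gamma(w/s).
$$
These polynomials are monic and distinct, and they are irreducible by Lemma 3. So the nonzero eigenvalues are simple. If $\lambda$ is a root of $\chi_\Gamma$ and $\omega\in\mathbb C\setminus\{0\}$, comparing minimal polynomials shows that $\omega\lambda$ is an eigenvalue exactly when $\omega^{d_\Gamma}=1$.

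Choose one eigenvalue $\lambda$ from each class $\{\omega\lambda\}$. For $k>n$, we then have
$$
P_k=\sum_{\lambda}\ \sum_{a\bmod d_\Gamma}r_{\lambda,a}\,\lambda^k\,\mathbf 1_{k\in a+d_\Gamma\mathbb Z},\qquad r_{\lambda,a}\in\mathbb K, \tag{5}
$$
where $\Gamma$ is the component to which $\lambda$ belongs.

**Lemma 6.** *For each $\lambda$, the coefficient $r_{\lambda,a}$ vanishes if $a\notin W_\Gamma$. The remaining coefficients $r_{\lambda,a}$ are linearly independent over $\mathbb C$.*

*Proof.* For $u,v\in\Gamma$, let $\pi_{vu}$ be the coefficient of $(1-\lambda x)^{-1}$ in the partial fraction expansion of $[(I-xA_\Gamma)^{-1}]_{vu}$. This entry is not a polynomial in $x$, since there are arbitrarily long walks from $u$ to $v$. Irreducibility of $\chi_\Gamma$ then gives $\pi_{vu}\neq0$. All walks from $u$ to $v$ have the same length $a_{vu}$ modulo $d$, so the corresponding coefficient at $\omega\lambda$ is $\omega^{-a_{vu}}\pi_{vu}$.

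A walk from $\beta$ to $\alpha$ that meets $\Gamma$ has three parts: a walk $\tau$ ending at its first node $u$ in $\Gamma$, a walk within $\Gamma$, and a walk $\tau'$ starting at its last node $v$ in $\Gamma$. Take partial fractions of $\sum_kP_kx^k$ at the poles $1/(\omega\lambda)$, and expand in the weights outside $\Gamma$. This gives
$$
r_{\lambda,a}=d\sum\pi_{vu}\,\lambda^{-\ell(\tau)-\ell(\tau')}\,w^\tau w^{\tau'},
$$
summed over the pairs with $\ell(\tau)+\ell(\tau')+a_{vu}\equiv a\pmod d$.

The monomial $w^\tau w^{\tau'}$ determines $u$, $v$ and $\ell(\tau)+\ell(\tau')$. So no cancellation occurs, and different residues $a$ involve different monomials. The sum is nonempty exactly when $a\in W_\Gamma$. ∎

### 3.3 Proof of necessity

**Proposition 4.** *The conditions of Theorem 1 are necessary.*

*Proof.* Admissibility is clear. The series $\sum_kP_k(w)x^k$ is a polynomial in $(x,w)$ divided by $D_\Gamma(xw)$. For small $x$, its integral over $\Sigma$ is the corresponding entry of $H(1/x)$.

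Let $z$ be forbidden. By Lemma 3 and compactness, $D_\Gamma(xw(\sigma))$ is bounded away from zero for $x$ near the segment $[0,1/z]$. The integral is holomorphic there, so $z$ is not a pole of $H$.

If $\delta=0$, then $D_\Gamma(xw)\in1+x^d\mathbb R$, so $|D_\Gamma(xw)|\ge|\sin(d\arg x)|$. Hence $H(1/x)=O(1/|\sin(d\arg x)|)$ for bounded $x$ with $x^d\notin\mathbb R$. This excludes multiple poles. ∎

**Proposition 5.** *If $\psi$ is an obstruction, then $c_k:=k^n\psi(k)\mathbf 1_{k\in L}$ is admissible and has a rational transfer function, but is not realizable.*

*Proof.* Each node of $\Gamma$ lies on closed walks of all large lengths divisible by $d_\Gamma$. So $L$ contains all large elements of $W$, and $c_k=k^n\psi(k)$ for large $k$. This proves the first two claims. It also shows that
$$
\Phi(x):=\sum_k\psi(k)c_kx^k
$$
is rational with a pole of order $n+1$ at $x=1$, since $\psi^2$ has positive mean.

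For flexible $\Gamma$, let $R_\Gamma$ be the set of forbidden numbers of modulus one. For rigid $\Gamma$, let it be the set of all $N$th roots of unity. By (2′), (5) and Lemma 6, the sequence $\psi(k)P_k$ is, for $k>n$, a combination of sequences $(\zeta\lambda)^k$ with $\chi_\Gamma(\lambda)=0$ and $\zeta\in R_\Gamma$. Therefore
$$
\sum_k\psi(k)P_k(w)x^k=\frac{\text{a polynomial in }(x,w)}{\prod_\Gamma\prod_{\zeta\in R_\Gamma}D_\Gamma(\zeta xw)} .
$$

Let $w$ range over a bounded real set, and let $x$ range over the sector $|x|<2$, $0<\arg x<\epsilon$. For small $\epsilon$, the factors from flexible components are bounded away from zero, by Lemma 3. A rigid component contributes $(1-tx^N)^{d_\Gamma}$ with $t$ real, which has modulus at least $|\sin(N\arg x)|^{d_\Gamma}$. Moreover, $\sum_\Gamma d_\Gamma\le n$.

If $c$ were realizable, integration over $\Sigma$ would give $\Phi(x)=O((\arg x)^{-n})$ in this sector. This contradicts the order of the pole at $1$. ∎

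### 3.4 Isolating one eigenvalue

**Proposition 6.** *There is a nonzero polynomial $q\in\mathbb C[\kappa]$, vanishing at $1,\dots,n$, with the following property. For each component $\Gamma$ and each $a\in W_\Gamma$, there are a nonzero polynomial $\Delta(w)$ and finitely many polynomials $p_\eta(w,\lambda)$ such that*
$$
\sum_\eta p_\eta(w,\lambda)\,\partial^\eta P_k(w)=\Delta(w)\,q(k)\,\lambda^k\,\mathbf 1_{k\in a+d_\Gamma\mathbb Z} \tag{6}
$$
*for all $k\ge1$, whenever $\lambda\ne0$ and $D_\Gamma(w/\lambda)=0$.*

*Proof.* Let $J$ index the nonzero terms of (5), and write $r_j,\lambda_j$ for their data. To a vector $v\in\mathbb K[\kappa]^J$, associate the sequence $[v]_k$ obtained from (5) by replacing $r_j$ with $v_j(k)$. Put $l_{ej}:=\partial_e\lambda_j/\lambda_j$. Then $\partial_e[v]_k=[\nabla_ev]_k$, where
$$
(\nabla_ev)_j:=\partial_ev_j+\kappa\,l_{ej}v_j .
$$

Let $\mathcal N$ be the smallest $\mathbb K[\kappa]$-submodule that contains $r=(r_j)$ and is stable under all $\nabla_e$. The Euler operator $\mathcal E=\sum_ew_e\partial_e$ satisfies $\mathcal EP_k=kP_k$. Hence, for each $v\in\mathcal N$, there is a differential operator $\mathcal D$ over $\mathbb K$, independent of $k$, with $\mathcal DP_k=[v]_k$ for $k>n$.

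*Part 1: $\mathcal N$ has rank $|J|$.* Otherwise there is a nonzero $u\in\mathbb K(\kappa)^J$ with $\sum_ju_jv_j=0$ for all $v\in\mathcal N$. Choose $u$ with minimal support, and normalize it so that, say, $u_1=1$. Differentiating the relation and using $\nabla_ev\in\mathcal N$ shows that
$$
u'_j:=\partial_eu_j-\kappa(l_{ej}-l_{e1})u_j
$$
is another such relation. Since $u'_1=0$, minimality gives $u'=0$. Thus, on the support of $u$,
$$
\partial_eu_j/u_j=\kappa(l_{ej}-l_{e1}).
$$

The left side has degree at most zero in $\kappa$, so both sides vanish for every $e$. It follows that $\lambda_j/\lambda_1$ is constant, hence $\lambda_j=\lambda_1$, and that $u_j\in\mathbb C(\kappa)$. Specializing $\kappa$ in $\sum_ju_jr_j=0$ now contradicts Lemma 6.

*Part 2: constant coefficients.* Fix $j$, and consider the vectors of $\mathcal N$ supported on $\{j\}$. Their $j$th entries form an ideal of $\mathbb K[\kappa]$, which is nonzero by Part 1. This ideal is stable under $\partial_e=\nabla_e-\kappa l_{ej}$. If $q_j$ is its monic generator, then $\partial_eq_j$ has smaller degree, so it vanishes. Thus $q_j\in\mathbb C[\kappa]$.

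Set $q:=\prod_jq_j\cdot\prod_{t=1}^n(\kappa-t)$. Take $j=(\lambda,a)$ with $\chi_\Gamma(\lambda)=0$, and compose the operator for $q_j$ on the right with $(q/q_j)(\mathcal E)$. The result maps $P_k$ to $q(k)\lambda^k\mathbf 1_{k\in a+d_\Gamma\mathbb Z}$ for every $k\ge1$.

Average its coefficients over the Galois group of $\mathbb K$ over $\mathbb C(w)[\lambda]$, and clear denominators. This gives (6) as a polynomial identity modulo $\chi_\Gamma(\lambda)$. ∎

Fix this $q$. For a test polynomial $f$, put
$$
g_{\Gamma,a}(\lambda):=\sum_{k\in a+d_\Gamma\mathbb Z}q(k)f_k\lambda^k .
$$

**Proposition 7.** *Let $\Gamma$ be flexible and $a\in W_\Gamma$. Then the supremum of $|g_{\Gamma,a}|$ over any compact subset of $\Omega_\Gamma$ is dominated.*

*Proof.* By compactness and dilation, it suffices to treat a neighborhood of one point $z$ on each ray of $\Omega_\Gamma$.

*Part 1: a probe that sweeps an eigenvalue over a neighborhood of $z$.* The expression (4) vanishes for the real weights
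$$
w_1=\frac{\operatorname{Im}(\phi_0\bar\phi_2)}{\operatorname{Im}(\phi_1\bar\phi_2)},\qquad
w_2=\frac{\operatorname{Im}(\phi_1\bar\phi_0)}{\operatorname{Im}(\phi_1\bar\phi_2)} . \tag{7}
$$
If $z^\delta\notin\mathbb R$, Lemma 5 provides $e_1,e_2,w'_0$ such that these functions are regular near $(z,w'_0)$.

Otherwise $z^d$ is real. Choose $e_1,e_2,w'_0$ by applying Lemma 5 at any point where it applies. Write $\lambda=z\xi$. The $\phi_i$ are rational in $\xi$ with real coefficients, and $\phi_1/\phi_2$ is nonconstant at $w'_0$, because it takes a nonreal value. The numerators and the denominator in (7) are divisible by $\operatorname{Im}\xi$. After division, the denominator equals $\phi_1'\phi_2-\phi_1\phi_2'$ for real $\xi$, and this is nonzero at some $\xi>0$. Moving $z$ along its ray, we again find that (7) is regular near $(z,w'_0)$.

In both cases we obtain a probe
$$
\Psi(y)=(w_1,w_2,w'),\qquad y=(\operatorname{Re}\lambda,\operatorname{Im}\lambda,w'),
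$$
which is rational and regular on a small box centered at $(z,w'_0)$, and satisfies $D_\Gamma(\Psi(y)/\lambda)=0$. It is finite-to-one, since $\lambda$ is an eigenvalue of $A(\Psi(y))$. By the constant rank theorem, its Jacobian is not identically zero. Consequently $\Delta\circ\Psi\not\equiv0$.

*Part 2: the estimate.* Write $g=g_{\Gamma,a}$. Multiply (6) by $f_k$, sum over $k$, and substitute $w=\Psi(y)$. Use the chain rule to express derivatives in $w$ through derivatives in $y$, and clear denominators. We obtain
$$
\Theta(y)\,g(\lambda)=\mathcal D\,(F_f\circ\Psi)(y),
$$
where $\Theta\neq0$ is a polynomial and $\mathcal D$ has polynomial coefficients. Neither depends on $f$. By continuity, the identity holds on the whole box.

Regard $\Theta$ as a polynomial in $(\bar\lambda,w')$ with coefficients in $\mathbb C[\lambda]$. Apply the derivative in $(\bar\lambda,w')$ that corresponds to one of its monomials of top degree. Since $g$ is holomorphic and independent of $w'$, this gives
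$$
\Theta_0(\lambda)\,g(\lambda)=\mathcal D_0\,(F_f\circ\Psi)(y),\qquad 0\ne\Theta_0\in\mathbb C[\lambda].
$$

For $\lambda_0$ near $z$, integrate against the product of a smooth radial bump centered at $\lambda_0$ and a smooth bump in $w'$, both of mass one. By the mean value property, the left side becomes $\Theta_0(\lambda_0)g(\lambda_0)$. After integration by parts, the right side is bounded by a constant times $|f|_\Psi$, uniformly in $\lambda_0$.

This bounds $g$ on a small circle about $z$ that avoids the zeros of $\Theta_0$. The maximum principle bounds it inside. ∎

### 3.5 Proof of Theorem 2

Item 1 implies item 2, and item 2 implies item 3 by Proposition 5. Assume now that the channel has no obstruction.

Let $g:=q(\theta)f$. For $b\in\mathbb Z/N$, let $g_b$ be the part of $g$ with exponents congruent to $b$. Walks of length greater than $n$ meet a cycle, and $q$ vanishes at $1,\dots,n$. Hence $g_b=0$ unless $b\in W$.

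Fix $z$ with $|z|=1$. By Proposition 7, the functions
$$
g_{\Gamma,a}(\omega\lambda)=\sum_{b\equiv a\ (\mathrm{mod}\ d_\Gamma)}\omega^b\,g_b(\lambda) \tag{8}
$$
are dominated uniformly for $\lambda$ near $z$, whenever $\Gamma$ is flexible, $a\in W_\Gamma$, $\omega^N=1$ and $\omega z\in\Omega_\Gamma$.

We claim that the linear forms on the right of (8) determine $(g_b)_{b\in W}$. Suppose that they all vanish on a nonzero vector $(x_b)$ supported on $W$.

- If $z^N\ne1$, then no $\omega z$ is forbidden for a flexible component. By Fourier inversion, $x$ vanishes on $W_\Gamma$ for every flexible $\Gamma$. So $\psi(b):=x_b$ satisfies (2).
- If $z^N=1$, put $\psi(b):=z^{-b}x_b$. The discrete Fourier transform of $\psi\mathbf 1_{a+d_\Gamma\mathbb Z}$ vanishes at every $N$th root of unity that is not forbidden for $\Gamma$. So $\psi$ satisfies (2′).

In both cases the real or the imaginary part of $\psi$ is an obstruction. This proves the claim.

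Thus $g$ is dominated near every point of the unit circle, and hence uniformly on it. By Cauchy's inequalities, $\sup\{|f_k|:q(k)\ne0\}$ is dominated.

Let $f^0$ be the part of $f$ whose exponents are roots of $q$. Let $\Psi$ be the identity map of a box so small that $\sum_k\sup|P_k|<\infty$ on it. Then $|f-f^0|_\Psi$ is dominated, and therefore so is $|f^0|_\Psi$. On the finite-dimensional space of possible $f^0$, the seminorm $|\cdot|_\Psi$ is a norm. So $\sup_k|f_k|$ is dominated.

By dilation, $\sup_k(2\rho)^k|f_k|$ is dominated for each $\rho>0$. If $c$ is admissible and $c_k=O(\rho^k)$, then $\sum_kc_kf_k$ is dominated, with probes that depend only on $\rho$ and the channel. Lemma 2 shows that $c$ is attainable with these probes. Lemma 1, applied to one channel or to all of them, gives item 1 and the remaining assertions. ∎

### 3.6 Proof of sufficiency in Theorem 1

For $\delta=d$, apply Theorem 2. Assume from now on that $\delta\ne d$. By Lemma 1, it suffices to attain one entry of $H$. Since $0$ is not a pole, this entry has Markov parameters
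$$
c_k=\sum_zp_z(k)z^k\qquad(k\ge1), \tag{9}
$$
with finitely many $z\in\Omega:=\Omega_\Gamma$ and polynomials $p_z$.

Multiplication by $\mathbf 1_{a+d\mathbb Z}$ preserves this form and the conditions of Theorem 1. So we may treat one residue class at a time. The first edge of a walk from $\beta$ to $\alpha$ determines its length modulo $d$. After deleting the input edges of the other classes, we may therefore assume that $\varnothing\ne L\subseteq a+d\mathbb Z$.

We will use the following **lasso**. Take a path of length $\gamma$ from $\beta$ to $\alpha$, and add a shortest nonempty walk from $\alpha$ back to the path. The union has exactly one cycle, say of length $\ell_0$. Give one added edge weight $t$, the other edges of the union weight one, and all remaining edges weight zero. Then
$$
P_{\gamma+j\ell_0}=t^j\quad(j\ge0),\qquad P_k=0\quad\text{for all other }k. \tag{10}
$$

*The case $\delta=0$.* Let $\gamma:=\min L$, which is the length of a path. By conditions 2 and 3, the sequence $c_{\gamma+jd}$ is a real linear combination of sequences $t^j$ with $t$ real. Every cycle has length $d$, so (10) shows that $c$ is attainable.

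*The case $\delta>d$.* Here $\Omega$ is a finite union of disjoint open convex sectors. Let $\mathcal X$ be the space of pairs $\xi=(h,y)$, where $y\in\mathbb C^n$ and $h$ is holomorphic on $\Omega$ with $h(\omega\lambda)=\omega^ah(\lambda)$ for $\omega^d=1$.

Consider sequences of the form
$$
v_k=\sum_{z\in\Omega}p_z(k)z^k+\epsilon_k,
$$
where the sum is finite and $\epsilon_k=0$ for $k>n$. This decomposition is unique. Define
$$
\langle v,\xi\rangle:=\sum_z\big(p_z(\theta)h\big)(z)+\sum_{k=1}^n\epsilon_ky_k .
$$
If $f$ is a test polynomial and $\hat f:=(f|_\Omega,(f_1,\dots,f_n))$, then $\langle v,\hat f\rangle=\sum_kv_kf_k$. By Lemma 3, the sequence $P(w):=(P_k(w))_k$ has the above form for every real $w$. Put
$$
\mathcal H:=\{(h,y)\in\mathcal X:q(\theta)h=0\},\qquad
\mathcal H_0:=\{\xi\in\mathcal H:\langle P(w),\xi\rangle=0\text{ for all real }w\}.
$$
Both spaces are finite-dimensional.

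**Lemma 7.** *A real sequence $v$ of the above form that is supported on $L$ and annihilates $\mathcal H_0$ is attainable.*

*Proof.* In each sector, take as base point the point of modulus one on the bisector. Given $f$, let $h$ solve $q(\theta)h=0$ with the same Cauchy data as $f$ at the base points. By uniqueness, $h$ has the required rotational symmetry. So $\xi_f:=(h,(f_1,\dots,f_n))$ belongs to $\mathcal H$.

The difference $f-h$ has zero Cauchy data and satisfies $q(\theta)(f-h)=g_{\Gamma,a}$. By variation of constants and Proposition 7, it is dominated on compact subsets of $\Omega$, and so are its derivatives. Hence $\langle v',\hat f-\xi_f\rangle$ is dominated for every fixed sequence $v'$ of the above form.

Since $v$ annihilates $\mathcal H_0$, it agrees on $\mathcal H$ with a finite combination $\sum_ts_tP(w^{(t)})$, with $s_t\in\mathbb C$ and $w^{(t)}$ real. Take $v':=v-\sum_ts_tP(w^{(t)})$. Then
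$$
\sum_kv_kf_k=\sum_ts_tF_f(w^{(t)})+\langle v',\hat f-\xi_f\rangle .
$$
The values $F_f(w^{(t)})$ are dominated by means of constant probes. Lemma 2 completes the proof. ∎

To determine $\mathcal H_0$, we count walks. By Lemma 4, some longest cycle $Z$ admits an ear move to a shorter cycle $Z'$. Let their lengths be $\ell>\ell'$, and let $v_0$ be the node at which $Z'$ leaves $Z$. For a multi-index $\eta$ on the edges outside $Z$, let $\#_\eta(k)$ be the number of walks of length $k$ from $\beta$ to $\alpha$ that use these edges with multiplicities $\eta$.

**Lemma 8.** *Let $b\equiv a\pmod d$, and let $\mathcal B\subset\mathbb C$ be bounded. There are a multi-index $\eta$ and a nonzero polynomial $p$ such that:*

1. *$\#_\eta(k)=0$ if $k\notin b+\ell\mathbb Z$ or $k\in\mathcal B$, and $\#_\eta(k)=p(k)$ for all large $k\in b+\ell\mathbb Z$;*
2. *the zeros of $p$ in $\mathcal B$ are exactly the points of $\mathcal B\cap(b+\ell\mathbb Z)$, and they are simple.*

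*Proof.* We use the BEST theorem [11, §5.6] in the following form. Let $\nu$ be the edge multiplicities of a walk from $\beta$ to $\alpha$ that uses every edge of $\Gamma$. Let $o_v$ be the total multiplicity of the edges leaving $v$. Let $T_u(\nu)$ be the sum of $\prod_e\nu_e$ over the spanning trees of $\Gamma$ directed toward $u$. Then the number of walks from $\beta$ to $\alpha$ with multiplicities $\nu$ is
$$
T_\alpha(\nu)\;\frac{o_\alpha!\,\prod_{v\in\Gamma,\,v\ne\alpha}(o_v-1)!}{\prod_e\nu_e!}. \tag{11}
$$
We also use the companion fact from [11] that the tree sum does not depend on the root when inflow equals outflow at every node.

Choose such a walk, with multiplicities $\nu^0$ and length $k_0\equiv b\pmod\ell$. For a large multiple $M$ of $\ell$, put
$$
\nu:=\nu^0+M\mathbf 1_{Z'}+j\mathbf 1_Z,\qquad k:=k_0+M\ell'+j\ell .
$$
Let $\eta$ be the part of $\nu$ outside $Z$. By flow conservation, every walk counted by $\#_\eta$ has multiplicities $\nu$ for some integer $j$. Its length is at least $M$. This proves the vanishing statements in item 1.

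For $v\in Z$, let $e(v)$ be the edge of $Z$ leaving $v$. Apart from $T_\alpha$, the only factors of (11) that depend on $j$ are the quotients $(o_v-1)!/\nu_{e(v)}!$, with $o_\alpha!$ in the numerator when $v=\alpha$. If $v\ne\alpha$ has no other outgoing edge, the quotient is $1/\nu_{e(v)}$, and $\nu_{e(v)}$ divides $T_\alpha$. Otherwise it is a possibly empty product $(\nu_{e(v)}+1)(\nu_{e(v)}+2)\cdots$ whose number of factors does not depend on $j$. So (11) is a polynomial $p(k)$, which completes item 1.

Now let $k\in\mathcal B$, so that $j=-M\ell'/\ell+O(1)$ as $M\to\infty$. Both $|j|$ and $|j+M|$ grow linearly in $M$. For $v\ne v_0$, the quotient has a bounded number of factors, each equal to $j+O(1)$ or $j+M+O(1)$. So it is finite and nonzero. For $v_0$, it has simple zeros at the consecutive integers $j$ from $-M+O(1)$ to $O(1)$, and no other zeros. These include all integer values of $j$ for which $k\in\mathcal B$.

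It remains to show that $T_\alpha(\nu)\ne0$ for $k\in\mathcal B$. Regard it as a polynomial in $(M,j)$. Its top homogeneous part comes from the trees that contain a spanning tree of $Z\cup Z'$. This part is a positive constant times the tree sum of $Z\cup Z'$ with weights $M\mathbf 1_{Z'}+j\mathbf 1_Z$, since that sum does not depend on the root. For the root $v_0$ there is only one tree, and its weight is a product of powers of $M$, $j$ and $M+j$. This product is nonzero at $(M,j)=(\ell,-\ell')$. Hence $T_\alpha(\nu)\ne0$ for large $M$. ∎

**Lemma 9.** *If $(h,y)\in\mathcal H_0$, then $h$ is one Laurent polynomial on all of $\Omega$, and none of its exponents lies in $L$.*

*Proof.* Write $\xi=(h,y)$.

*Part 1: $h$ is a Laurent polynomial.* Let $\lambda^\ell=t$ be real and nonzero. Let $w^*$ give weight $t$ to one edge of $Z$, weight one to the other edges of $Z$, and weight zero to all remaining edges.

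Any two cycles meet, so $\deg D_\Gamma=\ell$. For $w$ near $w^*$, the nonzero eigenvalues are therefore $\ell$ simple eigenvalues $\lambda_i(w)$ near the $\ell$th roots of $t$. Thus
$$
P_k(w)=\sum_ir_i(w)\lambda_i(w)^k+\epsilon_k(w),\qquad
\langle P(w),\xi\rangle=\sum_ir_i(w)h(\lambda_i(w))+\sum_k\epsilon_k(w)y_k,
$$
with $r_i,\lambda_i,\epsilon_k$ analytic in $w$. These formulas show that differentiation in $w$ commutes with the pairing. So $\langle\partial^\eta P(w^*),\xi\rangle=0$ for every $\eta$.

Fix $b\equiv a\pmod d$. Apply Lemma 8 with $\mathcal B$ the set of roots of $q$, which contains $1,\dots,n$. The sequence $\partial^\eta P_k(w^*)$ is a nonzero multiple of $\#_\eta(k)\lambda^k$. For large $k$, the latter equals
$$
p(k)\lambda^k\mathbf 1_{k\in b+\ell\mathbb Z}=\frac1\ell\sum_{\omega^\ell=1}\omega^{-b}p(k)(\omega\lambda)^k .
$$
The difference between the two sequences is the remainder term, which is supported on $k\le n$. Both sequences vanish there by Lemma 8. Consequently,
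$$
(p(\theta)h_b)(\lambda)=0,\qquad\text{where}\quad h_b(\lambda):=\frac1\ell\sum_{\omega^\ell=1}\omega^{-b}h(\omega\lambda).
$$

Restrict $\lambda$ to the ray of argument $0$, or to the ray of argument $\pi/\ell$. On this ray, $h_b$ is annihilated by both $p(\theta)$ and $q(\theta)$. The greatest common divisor of $p$ and $q$ has simple roots, all in $b+\ell\mathbb Z$. So $h_b$ is a Laurent polynomial there, with exponents in $b+\ell\mathbb Z$. For $b\not\equiv a\pmod d$, the symmetry of $h$ gives $h_b=0$.

Since $h(\omega\lambda)=\sum_b\omega^bh_b(\lambda)$, the function $h$ agrees with one Laurent polynomial on the rays $\lambda^\ell>0$, and with a second one on the rays $\lambda^\ell<0$. Each sector of $\Omega$ has opening at least $\pi/\delta>\pi/\ell$, so it contains one of these rays. The sector around the positive axis contains rays of both kinds. By the identity theorem, $h$ is a single Laurent polynomial $\sum_\gamma\hat h_\gamma\lambda^\gamma$.

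*Part 2: its exponents avoid $L$.* For real $w$ and $r>0$, the function $\langle P(rw),\xi\rangle$ is a Laurent polynomial in $r$, and it vanishes. For $\gamma\ge1$, its coefficient of $r^\gamma$ gives
$$
\hat h_\gamma\big(P_\gamma(w)-\epsilon_\gamma(w)\big)+y_\gamma\epsilon_\gamma(w)=0,
$$
where $y_\gamma:=0$ for $\gamma>n$. Given $\gamma\in L$, it therefore suffices to find $w$ with $P_\gamma(w)\ne0$ and $\epsilon_\gamma(w)=0$.

Take a walk of length $\gamma$ from $\beta$ to $\alpha$. If it is a path, use the lasso (10) with $t=1$. Otherwise give its edges weight one and all other edges weight zero. The walk visits at most $\gamma-1$ state nodes, so the zero eigenvalue contributes nothing to $P_\gamma(w)$. ∎

We can now finish the proof of Theorem 1. The exponents in Lemma 9 are roots of $q$, so they are at least $-M_0$ for some integer $M_0\ge0$. With $c$ as in (9), put
$$
v_k:=k(k+1)\cdots(k+M_0)\,c_k .
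$$
The pairing of $v$ with $(\lambda^\gamma,y)$ is the value of this expression at $k=\gamma$, with (9) extended to all integers. It vanishes for $-M_0\le\gamma\le0$, and for positive $\gamma\notin L$. By Lemmas 9 and 7, $v$ is attainable.

Finally, attainability is preserved under division by $k+i$ for any integer $i\ge0$. Indeed, multiplying all weights between state nodes by $t$ multiplies $P_k$ by $t^{k-1}$, and $\int_0^1t^{k-1}t^i\,dt=1/(k+i)$. So it suffices to add $t\in[0,1]$ as a coordinate to each probe and to multiply $\varphi$ by $t^i$. Hence $c$ is attainable. ∎

## 4 Conclusions

For strongly connected state graphs with a cycle, Theorem 1 identifies all finite-dimensional systems without a pole at the origin that the average of a sparse ensemble reproduces from rest. For arbitrary patterns, Theorem 2 identifies when walk lengths and exponential growth are the only constraints. Both results assume a parameter distribution that is absolutely continuous on an open subset of its support. By Remark 1, the arithmetic conditions in them cannot be detected from any finite number of Markov parameters.

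We have not described every realizable sequence on patterns that are not universal. In particular, poles at the origin remain open when $\delta\ne d$. Our constructions also do not ensure that the individual systems are stable when the target is.
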